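# Closed-loop sample complexity of scenario-based MPC for systems with uncertain dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-based Model Predictive Control handles uncertain dynamics by imposing the constraints on sampled models and disturbances. At a given state, of order $d/(\varepsilon_1\varepsilon_2)$ scenarios keep the violation probability below $\varepsilon_1$ for all but a fraction $\varepsilon_2$ of the plants, where $d$ is the number of decision variables. We ask what remains of this guarantee in closed loop, where the state is produced by the unknown plant itself. For a half-space constraint and i.i.d. disturbances independent of the model, we determine the exact worst case over systems, costs and disturbance laws, for every model distribution. It is given by the mass outside the convex hull of a random subset of the sampled models. In this worst case, the open-loop rate survives with one uncertain coefficient, no number of scenarios need suffice with two, and log-concave distributions require a number exponential in the dimension. We then show how to generate the scenarios from simulated closed loops. For $q$ linear constraints and a known input matrix, $q/(\varepsilon_1\varepsilon_2)$ such loops restore the guarantee, on average over the scenarios, at every step at which the program is feasible.

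## I. Introduction

Model Predictive Control (MPC) is often applied to plants whose dynamics have been identified from data. The identification error differs from a disturbance in one important respect: it is drawn once and then acts at every time step.

Robust MPC enforces the constraints for a whole set of models, typically through the vertices of a polytope [6]. The same idea gives closed-loop chance constraint satisfaction when the parameters lie in a known bounded set [7]. These methods do not allow one to give up a small fraction of the plants in exchange for performance.

The scenario approach [2] allows this and only requires samples. Micheli and Lygeros [1] use it to enforce a nested chance constraint, with one level for the model and one for the disturbance. Their theorem concerns the finite horizon problem at a given state, and they study the closed loop by simulation. The closed-loop bounds of [3] and the offline sampling scheme of [4] take the parameters to be independent over time. A constant parameter is considered in [5]. There the bound for each step is obtained by applying scenario theory at the measured state, so it refers to a parameter drawn independently of that state.

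In closed loop, however, the state depends on the true parameter. Each plant may steer itself to a state at which it is one of the plants that the controller gives up. We ask how many scenarios are needed to prevent this. To our knowledge, neither the worst-case violation nor the sample complexity was known in this setting. We obtain three results.

1. For a half-space constraint and i.i.d. disturbances independent of the model, we find the exact worst-case closed-loop violation for every model distribution and every number of scenarios (Theorems 3 and 4). The relevant dimension is the number $p$ of uncertain coefficients in the constraint.
2. If the disturbance is uniform, the coefficients and signals are bounded, and the scenarios are drawn once, we find the sample complexity up to factors depending only on $p$ (Theorem 7). It grows as $\varepsilon_1^{-(p+1)/2}\varepsilon_2^{-1}$.
3. We give a construction of the scenarios that removes the dependence on $p$ for polytopic constraints (Theorem 9). It requires a known input matrix or bounded prediction errors, and it covers the steps at which the program is feasible.

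Section II states the problem and Section III recalls the open-loop bound. Section IV analyzes the closed loop, and Section V presents the new construction. An example follows in Section VI and conclusions in Section VII.

## II. Problem formulation

As in [1], consider
$$x_{t+1}=A(\vartheta)x_t+B(\vartheta)u_t+\eta_t,\tag{1}$$
where $x_0$ is given and $\vartheta\sim\mathbb P_\vartheta$ is drawn once. Until Section V the state constraint is $h^\top x\le g$. With $z_t=(x_t,u_t)$ and $w_t=h^\top\eta_t$, write
$$h^\top x_{t+1}=\ell^\top z_t+a^\top Dz_t+w_t .$$
Here $\ell$ and $D$ are known, and $a=a(\vartheta)\in\mathbb R^p$ collects the uncertain coefficients. We denote its law by $\mu$.

At time $t$ the controller uses $N$ scenarios, which provide coefficients $a^i$ and first-step disturbances $w^i$. Whatever its horizon, cost and policy class, the scenario program contains the constraints
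$$\ell^\top z_t+a^{i\top}Dz_t+w^i\le g,\qquad i=1,\dots,N.\tag{2}$$
The scenarios are *stored* if one draw is used at all times, and *resampled* if they are drawn independently at each time.

**Assumption 1.** The disturbances are i.i.d. and independent of $\vartheta$. The scenarios are i.i.d. copies of the parameter and the disturbances, independent of those of the plant. The input $u_t$ is a measurable function of the states and scenarios up to time $t$, and it satisfies (2).

We call a system, a disturbance law and a controller that satisfy Assumption 1 a *loop*. This covers the scheme of [1] with hard constraints and direct sampling. It does not cover disturbance scenarios computed as residuals of the sampled model.

Let $V_t$ be the probability that $h^\top x_{t+1}>g$, given $\vartheta$, the scenarios up to time $t$ and $\eta_0,\dots,\eta_{t-1}$. By the strong law for bounded martingale differences, the violation frequency satisfies
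$$\bar V:=\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\mathbb I_{h^\top x_{t+1}>g}=\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}V_t\quad\text{a.s.}\tag{3}$$

Fix $\varepsilon_1,\varepsilon_2\in(0,1)$. For stored scenarios $\omega$, the fraction of plants that violate too often is
$$W=\mathbb P(\bar V>\varepsilon_1\mid\omega).$$
The closed-loop counterpart of the nested constraint of [1] is $W\le\varepsilon_2$. We may require it with confidence $1-\beta$, or only on average, that is, $\mathbb E W\le\varepsilon_2$.

## III. Background: Scenario MPC at a given state

Let $f\le0$ describe the constraints over the prediction horizon.

**Theorem 2** ([1], based on [2]). *Fix the initial state. Suppose that the scenario program is convex in its $d$ variables, always has a unique solution, and has a cost that does not depend on the scenarios. If*
$$\sum_{k=0}^{d-1}\binom Nk(\varepsilon_1\varepsilon_2)^k(1-\varepsilon_1\varepsilon_2)^{N-k}\le\beta,\tag{4}$$
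*then with probability at least $1-\beta$ its solution satisfies*
$$\mathbb P_\vartheta\big(\mathbb P_{\eta|\vartheta}(f\le0)\ge1-\varepsilon_1\big)\ge1-\varepsilon_2 .$$

The bound depends on neither $p$ nor $\mu$. All the programs in our lower bounds satisfy these hypotheses at the states they visit.

## IV. Scenario MPC in closed loop

### A. Worst-case violation

Let $Q(r)=\inf\{y:\mathbb P(w>y)\le r\}$. This function is nonincreasing, and $\mathbb P(w>Q(r))\le r$. After independent randomization at the atoms of $w$, we can write
$$w^i=Q(U^i),$$
where the $U^i$ are i.i.d., uniform on $(0,1)$ and independent of the models. Small values of $U^i$ correspond to severe disturbances. Define
$$R(a)=\min\big\{r:\ a\in\operatorname{conv}\{a^i:U^i\le r\}\big\},$$
with $R(a)=1$ if $a\notin\operatorname{conv}\{a^1,\dots,a^N\}$. We write $R_t$ for this function computed from the scenarios in use at time $t$.

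**Theorem 3.** *Consider stored or resampled scenarios.*

*(i) Every loop satisfies $V_t\le R_t(a)$ almost surely, for all $t\ge0$.*

*(ii) For every $\mu$ there are loops $\Sigma_L$, $L>0$, with nilpotent $A(\vartheta)$, bounded disturbances, horizon one and quadratic cost, such that*
$$\lim_{L\to\infty}V_t=R_t(a)$$
*for every $N$, every $t\ge1$, every $a$ and every value of $(a^i,U^i)_{i\le N}$.*

*Proof.* (i) Suppose that $r=R_t(a)<1$. Then $a$ is a convex combination of models $a^i$ whose disturbances satisfy $w^i\ge Q(r)$. As in the vertex argument of robust MPC, we take the same combination of the constraints (2) and obtain
$$\ell^\top z_t+a^\top Dz_t\le g-Q(r).$$
A violation therefore requires $w_t>Q(r)$. Since $w_t$ is independent of the conditioning variables, $V_t\le r$.

(ii) Take $\vartheta=a$, the state $(c,s,y)\in\mathbb R\times\mathbb R^p\times\mathbb R$ and the input $\zeta=(v,v_0)\in\mathbb R^p\times\mathbb R$. The dynamics are
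$$c^+=1,\qquad s^+=ac,\qquad y^+=a^\top v+v_0+w,\tag{5}$$
with initial state $(1,0,0)$. The constant in the first equation is a deterministic component of $\eta$. The constraint is $y\le0$, and the law of $w$ is given by $Q(r)=-e^{-L(1-r)}$. The controller minimizes
$$|v-s|^2+(v_0-1)^2$$
subject to (2). Adding a delayed copy of $s$ makes this a function of the next state and the input, as in [1].

Put $\hat a=(a,1)$ and $\hat a^i=(a^i,1)$. For $t\ge1$ we have $s_t=a$. The input is thus the Euclidean projection $\zeta_L$ of $\hat a$ onto
$$\{\zeta:\ \hat a^{i\top}\zeta\le e^{-L(1-U^i)},\ i=1,\dots,N\},$$
a set that contains the origin.

Fix $0<r<R_t(a)$. Strictly separating $a$ from $\operatorname{conv}\{a^i:U^i\le r\}$ gives a vector $\xi$ with
$$\gamma:=\hat a^\top\xi>0,\qquad \hat a^{i\top}\xi\le0\ \text{ whenever }U^i\le r.$$
If no $U^i$ is at most $r$, take $\xi=\hat a$. Scale $\xi$ down so that also $|\xi|^2\le\gamma$ and $\hat a^{i\top}\xi\le1$ for all $i$. This choice does not depend on $L$.

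With $\alpha=e^{-L(1-r)}\le1$, the input $\alpha\xi$ is feasible. Hence $|\zeta_L-\hat a|^2\le|\alpha\xi-\hat a|^2$, which gives
$$2\hat a^\top\zeta_L\ge2\alpha\gamma-\alpha^2|\xi|^2\ge\alpha\gamma .$$
Write the actual disturbance as $w_t=Q(U)$ with $U$ uniform. The constraint is violated whenever $e^{-L(1-U)}<\alpha\gamma/2$, that is, whenever
$$U<r+L^{-1}\ln(\gamma/2).$$
Thus $\liminf_{L\to\infty}V_t\ge r$. Letting $r\uparrow R_t(a)$ and using (i) completes the proof. ∎

In (5) the state comes to encode the plant. The optimizer then finds a direction in which that plant is not protected by the scenarios. Since one family of loops is extremal for all plants and all draws, we obtain exact formulas. Let
$$m_k=1-\mu(\operatorname{conv}\{a^1,\dots,a^k\}),\qquad \phi_k(a)=\mathbb P(a\notin\operatorname{conv}\{a^1,\dots,a^k\}),$$
with $m_0=\phi_0=1$. In $\phi_k(a)$ the point $a$ is held fixed.

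**Theorem 4.** *Fix $\mu$ and $N$.*

*(i) For stored scenarios, let $K\sim\mathrm{Bin}(N,\varepsilon_1)$ be independent of the models. The suprema over all loops with coefficient law $\mu$ are*
$$\sup\mathbb P(W>\varepsilon_2)=\mathbb P(m_K>\varepsilon_2),\qquad \sup\mathbb EW=\mathbb E\,m_K.\tag{6}$$

*(ii) For resampled scenarios, every loop satisfies*
$$\bar V\le\frac1{N+1}\sum_{k=0}^N\phi_k(a)\quad\text{a.s.}\tag{7}$$
*The loops $\Sigma_L$ approach equality for every $a$.*

*Proof.* (i) We have $R(a)>\varepsilon_1$ exactly when $a$ lies outside the hull of the models with $U^i\le\varepsilon_1$. The number of these models has the law of $K$, and given that number they are i.i.d. with law $\mu$. Hence $W^\star:=\mu\{a:R(a)>\varepsilon_1\}$ has the law of $m_K$. Theorem 3(i) and (3) give $W\le W^\star$ for every loop.

For $\Sigma_L$, the value $V_t$ is the same for all $t\ge1$, so $\bar V=V_1$. Since $V_1\le R(a)$ and $V_1\to R(a)$, the indicator of $\{V_1>\varepsilon_1\}$ converges to that of $\{R(a)>\varepsilon_1\}$. By dominated convergence, $W\to W^\star$ from below. Applying dominated convergence to $W$ and to $\mathbb I_{W>\varepsilon_2}$ gives (6).

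(ii) For fixed $a$ the variables $R_t(a)$ are i.i.d., with mean
$$\int_0^1\mathbb P(R(a)>r)\,dr=\sum_{k=0}^N\phi_k(a)\int_0^1\binom Nk r^k(1-r)^{N-k}dr=\frac1{N+1}\sum_{k=0}^N\phi_k(a).$$
Theorem 3(i), (3) and the strong law give (7). For $\Sigma_L$ and fixed $a$, the variables $V_t$, $t\ge1$, are also i.i.d. Their mean converges to that of $R(a)$ by Theorem 3(ii). ∎

When the parameter is redrawn at each step, the bound of [3] is the support rank of the constraint divided by $N+1$. In (7) the support rank is replaced by the expected number of samples needed to enclose the plant, truncated at $N+1$. General estimates of $\phi_k$ are given in [12].

### B. Sample complexity

Known results on random polytopes now translate into sample sizes.

**Corollary 5.** *Consider stored scenarios and the worst case over loops with coefficient law $\mu$.*

*(i) If $p=1$ and $\mu$ has no atoms, then $W\le\varepsilon_2$ holds with confidence $1-\beta$ if and only if (4) holds with $d=2$.*

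*(ii) If $p\ge2$ and $\mu$ is uniform on a sphere, then $\sup\mathbb EW=1$ for every $N$.*

*(iii) If $\mu$ is uniform in an ellipsoid and $N\varepsilon_1\ge1$, then $\sup\mathbb EW$ is of order $(N\varepsilon_1)^{-2/(p+1)}$, up to factors depending only on $p$.*

*(iv) There is an absolute constant $c>0$ such that, if $\mu$ has a log-concave density and $N\le e^{cp}$, then*
$$\sup\mathbb P(W>\varepsilon_2)\ge1-\frac{2e^{-cp}}{1-\varepsilon_2}.$$

*Proof.* (i) For $k\ge1$, $m_k$ is distributed as the sum of two spacings of $k$ uniform points. Hence $\mathbb P(m_k>\varepsilon_2)=\mathbb P(\mathrm{Bin}(k,\varepsilon_2)\le1)$, and this also holds for $k=0$. Averaging over $K$ gives $\mathbb P(\mathrm{Bin}(N,\varepsilon_1\varepsilon_2)\le1)$.

(ii) The hull meets the sphere only in the sampled points, so $m_k=1$.

(iii) By [15] and affine invariance, $\mathbb Em_k$ is of order $(k+1)^{-2/(p+1)}$. We have $\mathbb E(K+1)=N\varepsilon_1+1$ and
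$$\mathbb E\frac1{K+1}\le\frac1{(N+1)\varepsilon_1}.\tag{8}$$
Jensen's inequality gives the lower bound from the first relation and the upper bound from the second.

(iv) By [13, Theorem 1.4], $\mathbb E(1-m_N)\le2\exp(-c_2p/L_\mu^2)$ whenever $N\le\exp(c_1p/L_\mu^2)$. Here $c_1,c_2>0$ are absolute constants and $L_\mu$ is the isotropic constant, which is bounded by an absolute constant [14]. Since $m_K\ge m_N$, Markov's inequality applied to $1-m_N$ gives the claim. ∎

Part (iv) includes every nondegenerate Gaussian posterior.

### C. Restricted classes of systems

The loops $\Sigma_L$ have two special features. The parameter appears in two places in the dynamics, and the disturbance concentrates near its largest value. We now remove each feature in turn.

**Proposition 6.** *The suprema in (6) are unchanged if $A$ is known and only one row of $B$ is uncertain, provided that the program may include known linear constraints coupling states and inputs.*

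*Proof.* We let the loop measure $a$ during its first steps. Keep the equation for $y$ and the disturbance of $\Sigma_L$. Replace $c$ by a shift register $(c^1,\dots,c^{p+1})$, with $c^k_t=1$ if $t=k-1$ and $c^k_t=0$ otherwise. Put $\tilde c=(c^1,\dots,c^p)$.

Replace the equation for $s$ by $s^+=s+\chi$, with $s_0=0$. The new input $\chi\in\mathbb R^p$ is subject to $|\chi_k|\le Mc^{k+1}$, where $M$ is a large constant. The cost is
$$|v-s-M\tilde c|^2+(v_0-1+M^2\mathbf 1^\top\tilde c)^2+\sum_{k=1}^p\Big(\chi_k-\frac{y+M^2}{M}\Big)^2 .$$
The program separates into one for $(v,v_0)$ and one for $\chi$.

Fix the plant, the scenarios and the disturbances, and let $M\to\infty$. We argue by induction on $k\le p$, with the hypothesis that $s_{k-1}$ stays bounded. At time $k-1$ the unconstrained minimizer is $v=s+M\tilde c$, $v_0=1-M^2$. It satisfies (2) for large $M$, so it is applied, and
$$(y_k+M^2)/M=a_k+O(1/M).$$
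At time $k$ only $\chi_k$ can be nonzero. It writes this value into the $k$th coordinate of $s$, which continues the induction.

From time $p+1$ on, $s$ is constant and equal to $a+O(1/M)$, and the program for $(v,v_0)$ is that of $\Sigma_L$. The projection is continuous and $w$ has a continuous distribution function. Hence $\bar V$ converges almost surely to its value for $\Sigma_L$. By Fatou's lemma, the lower limits of $\mathbb EW$ and $\mathbb P(W>\varepsilon_2)$ are at least their values for $\Sigma_L$. Letting $L\to\infty$ completes the proof. ∎

Next we fix a uniform disturbance, as in the example of [1], and bound the signals.

**Theorem 7.** *Let $p\ge2$ and $\varepsilon_1,\varepsilon_2\le1/4$. Consider all loops with stored scenarios, $|a|\le\rho$, $|Dz_t|\le Z$ for all $t$, and $w$ uniform on $[-\sigma,\sigma]$. Suppose that $S:=\rho Z/(\sigma\varepsilon_1)\ge4$. Up to factors depending only on $p$, the number of scenarios necessary and sufficient for $\mathbb EW\le\varepsilon_2$ in all these loops is*
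$$\frac{S^{(p-1)/2}}{\varepsilon_1\varepsilon_2}=\Big(\frac{\rho Z}{\sigma}\Big)^{(p-1)/2}\frac1{\varepsilon_1^{(p+1)/2}\,\varepsilon_2}.$$

*Proof.* Here $Q(r)=\sigma(1-2r)$. Rescaling $a$ and $D$, we may assume that $\rho=1$.

*Sufficiency.* Suppose that $a$ is within distance $1/S$ of $\operatorname{conv}\{a^i:U^i\le\varepsilon_1/2\}$. Combining the constraints (2) as before gives
$$\ell^\top z_t+a^\top Dz_t\le g-Q(\varepsilon_1/2)+Z/S=g-Q(\varepsilon_1).$$
Hence $V_t\le\varepsilon_1$ for all $t$.

Call a member of a finite family in the unit ball *isolated* if its distance from the hull of the other members exceeds $1/S$. We count isolated members with Dudley's construction [16]. For each isolated $a^j$, choose a unit vector $\nu_j$ with $\nu_j^\top(a^j-a^i)>1/S$ for all $i\ne j$. Choose $\lambda_j\ge1$ such that $o_j=a^j+\lambda_j\nu_j$ has norm 2. For two isolated members,
$$|o_j-o_i|^2\ge4(a^j-a^i)^\top(\lambda_j\nu_j-\lambda_i\nu_i)>8/S.$$
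Packing on the sphere of radius 2 shows that there are at most $C_pS^{(p-1)/2}$ isolated members.

Suppose that $k$ scenarios have $U^i\le\varepsilon_1/2$. Their models and $a$ are exchangeable. As in Efron's identity [17], $a$ is therefore isolated with probability at most $C_pS^{(p-1)/2}/(k+1)$. Using (8) with $\varepsilon_1/2$ in place of $\varepsilon_1$, we obtain
$$\mathbb EW\le\frac{2C_pS^{(p-1)/2}}{(N+1)\varepsilon_1}.$$

*Necessity.* A maximal packing of the unit sphere provides $J\ge c_pS^{(p-1)/2}$ unit vectors with $\nu_i^\top\nu_j\le1-4/S$ for $i\ne j$. Let $a=\nu_j$ with probability $2\varepsilon_2/J$ for each $j$, and let $a=0$ otherwise. Consider
$$c^+=1,\qquad s^+=Zac,\qquad y^+=a^\top s+u+w,$$
with initial state $(1,0,0)$, constraint $y\le0$, horizon one and cost $-u$. For $a=\nu_j$ and $t\ge1$,
$$y_{t+1}=w_t-\max_i\big(w^i-Z(1-a^{i\top}\nu_j)\big).$$

A scenario with $a^i\ne\nu_j$ contributes at most $\sigma-4Z/S=Q(2\varepsilon_1)$ to the maximum. Thus $\bar V\ge2\varepsilon_1$ unless some scenario has both $a^i=\nu_j$ and $U^i<2\varepsilon_1$. By the union bound,
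$$\mathbb EW\ge2\varepsilon_2\,(1-4N\varepsilon_1\varepsilon_2/J).$$
This exceeds $\varepsilon_2$ whenever $N<J/(8\varepsilon_1\varepsilon_2)$. ∎

## V. Scenario construction for the closed loop

In (2), the sampled models are evaluated at a state produced by a different plant. We restore the symmetry by giving each sampled model its own closed loop.

Simulated trajectories have been used for offline constraint tightening in [8], [9], and for closed-loop identification in [11]. The rank argument below is that of conformal prediction [10]. The additional step here is to advance the simulated loops *after* the plant, using its measured error. This keeps them exchangeable with the plant for all time.

Consider the constraint $Hx\le g$ with $q$ rows, and a nominal model $(A_0,B_0)$. Fix in advance a measurable control law $\pi(x,b)$, for instance an MPC whose first-step constraint is
$$H(A_0x+B_0u)+b\le g.\tag{9}$$

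Give the plant the index 0 and the simulated copies the indices $1,\dots,N$. All start at $x_0$. Each copy keeps its parameter $\vartheta^i$ and has its own disturbance sequence. Define the prediction errors
$$e^i_t=H(x^i_{t+1}-A_0x^i_t-B_0u^i_t).\tag{10}$$
If $HB(\vartheta)=HB_0$ for all $\vartheta$, then
$$e_t^i=H(A(\vartheta^i)-A_0)x^i_t+H\eta^i_t,$$
so the error of a copy can be computed before its input. Maxima of vectors are taken componentwise.

**Algorithm 8 (Closed-loop scenarios).** At each time $t$:

1. Compute $e^1_t,\dots,e^N_t$.
2. Apply $u_t=\pi(x_t,b^0_t)$ to the plant, where $b^0_t=\max_{j\ge1}e^j_t$.
3. Measure $x_{t+1}$ and obtain $e^0_t$ from (10).
4. Advance copy $i$ with the input $\pi(x^i_t,b^i_t)$, where $b^i_t=\max_{j\in\{0,\dots,N\}\setminus\{i\}}e^j_t$.

If $HB(\vartheta)$ is uncertain, we use a *sequential variant* with a margin $\delta>0$. Draw an independent, uniformly random order of $\{0,\dots,N\}$. At each time, advance the systems in this order, using
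$$b^i_t=\delta\mathbf 1+\max\big(\{0\}\cup\{e^j_t:j\text{ precedes }i\}\big).$$

Both versions solve $N+1$ small programs per step and need one new disturbance sample per copy.

**Theorem 9.** *Suppose that the pairs $(\vartheta^i,(\eta^i_t)_{t\ge0})$, $i=0,\dots,N$, are i.i.d., with an arbitrary common law. Consider one of the following cases.*

*(a) $HB(\vartheta)=HB_0$ for all $\vartheta$, Algorithm 8 is used, and $\bar q=q$.*

*(b) The sequential variant is used, all components of all errors are at most some $\bar e>0$, and $\bar q=q\bar e/\delta$.*

*Let $E_t$ be the event that $u_t$ satisfies (9) with $(x,b)=(x_t,b_t^0)$ and yet $Hx_{t+1}\not\le g$. Then*
$$\mathbb P(E_t)\le\frac{\bar q}{N+1}\qquad\text{for all }t\ge0.\tag{11}$$
*If $N+1\ge\bar q/(\varepsilon_1\varepsilon_2)$, then for all $t\ge0$ and $\tau\ge1$,*
$$\mathbb P_\vartheta\big(\mathbb P(E_t\mid\vartheta)\le\varepsilon_1\big)\ge1-\varepsilon_2,\qquad \mathbb P\Big(\frac1\tau\sum_{t<\tau}\mathbb I_{E_t}\le\varepsilon_1\Big)\ge1-\varepsilon_2 .$$

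*Proof.* Define $E^i_t$ for system $i$ as $E_t$ is defined for the plant. In case (a), the recursion for the $N+1$ states commutes with every permutation of the indices. In case (b) the same holds if the order is relabeled too, which preserves its law. Since the data are i.i.d. and the initial states agree, the events $E^0_t,\dots,E^N_t$ have the same probability.

On $E^i_t$, (9) and (10) imply that some component of $e^i_t$ is strictly larger than the same component of $b^i_t$.

In case (a), system $i$ is then the unique maximizer of that component. This can happen for at most one system per row.

In case (b), system $i$ raises the running maximum of that component by more than $\delta$. The running maximum starts at zero and never exceeds $\bar e$, so this happens at most $\bar e/\delta$ times per row.

In both cases $\sum_i\mathbb I_{E^i_t}\le\bar q$, and taking expectations gives (11). The last two claims follow from Markov's inequality. ∎

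The bound (11) is attained in case (a) if $q=1$, constraint (9) is active for every system and the errors have no ties. Exactly one system then violates the constraint at each step.

The probabilities in Theorem 9 are averaged over the scenarios, as in [3], so there is no separate confidence level. Corollary 5(ii) and the next section show that the usual construction fails even in this averaged sense.

## VI. Numerical example

All values in this section are obtained in closed form. Consider a hub $y$ coupled symmetrically to $p$ nodes $s$, without disturbances:
$$s_{t+1}=ay_t,\qquad y_{t+1}=a^\top s_t+u_t,\qquad |a|=\tfrac12 .$$
Every model is stable, with spectral radius $1/2$. The initial state is zero and the constraint is $y\le1$. The controller maximizes the sum of the inputs over a horizon $T$, so $d=T$.

### A. Open-loop analysis

At the state $(s,y)$, let $Y_k$ be the largest value of the hub predicted $k$ steps ahead by the scenarios. Set $Y_0=y$, and index the planned inputs from zero. Then
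$$Y_1=\max_i a^{i\top}s+u_0,\qquad Y_k=\tfrac14Y_{k-2}+u_{k-1}\quad(k\ge2).$$
The inputs are in bijection with $(Y_1,\dots,Y_T)$. Their sum is an affine function of the $Y_k$ with coefficients $3/4$ or $1$. The unique solution therefore has $Y_k=1$ for all $k\ge1$, and its first input is $1-\max_ia^{i\top}s$.

Take $N=1776$, as in [1]. For $T\le26$, Theorem 2 certifies the levels $\varepsilon_1=0.1$ and $\varepsilon_2=0.3$ with $\beta=10^{-5}$ at any given state.

### B. Closed-loop analysis

In closed loop, $y_1=y_2=1$ and
$$y_{t+1}=1+\Big(\tfrac14-\max_ia^{i\top}a\Big)y_{t-1},\qquad t\ge2 .$$
The factor in parentheses lies in $[0,1/2]$, so $1\le y_t\le2$ for $t\geq 1$. The factor vanishes only if $a$ is itself one of the scenarios.

Let $p=2$ and let $a$ be uniform on the circle. Then almost every plant violates the constraint at **every** time $t\ge3$. This holds for every $N$ and $T$, with stored or resampled scenarios.

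In higher dimension the violations are also large. Let $a$ be uniform on $\{\pm1/(2\sqrt p)\}^p$, with stored scenarios. Hoeffding's inequality gives
$$\mathbb P\big(\max_ia^{i\top}a>\tfrac18\big)\le Ne^{-p/8}.$$
For $p=100$ and $N=1776$, the right-hand side is below $0.007$. With probability above $99\%$, the hub thus exceeds its limit by at least $12.5\%$ at all times $t\ge3$.

Now apply Algorithm 8 with $A_0=0$ and $\pi(x,b)=1-b$. The errors are $e^i_0=0$ and $e^i_t=y^i_{t-1}/4$ for $t\ge1$. By induction they agree across all systems. Hence $y_t=1$ for all $t\ge1$, already with $N=1$.

## VII. Conclusions and future work

The nested guarantee of scenario MPC does not in general carry over to the closed loop when the uncertain dynamics are constant in time. For a half-space constraint and independent disturbances, the worst case is described exactly by a random convex hull of the sampled models. Under the assumptions of Theorem 9, simulating each sampled model in closed loop recovers the rate $1/(\varepsilon_1\varepsilon_2)$.

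The lower bounds are worst-case statements, and a particular system may behave much better. It would be useful to identify system structures for which this happens. Theorem 3(i) extends to several constraints by a union bound, but the exact joint law remains open, as does the case of residual-based disturbance scenarios. Recursive feasibility and stability of Algorithm 8 are not addressed here.
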